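\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,bm}

\def\Mb{{\bm M}}
\def\Xb{{\bm X}}
\def\etab{{\bm\eta}}
\def\Sigmab{{\bm\Sigma}}
\def\R{\mathbb{R}}
\def\cV{\mathcal{V}}
\def\cK{\mathcal{K}}
\def\cD{\mathcal{D}}
\def\op{{\rm op}}
\def\tr{{\rm tr}}
\def\tail{{\rm tail}}
\def\Pow{{\rm Pow}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title{Detection limits for low-rank matrix-covariate regression under a Gaussian design with unknown covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-rank models have been proposed to raise the power of tests for a $p\times q$ matrix-covariate, $q\le p$. For isotropic designs, however, the rank is known to have no effect on the detection rate. We show that the rank is decisive when the design covariance is unknown. We work in the normal linear model with Gaussian covariates, arbitrary unknown covariance and unknown error variance. Let $s=r(p+q-r)$ be the number of parameters of a rank-$r$ effect. With $n<s$ observations, no test has worst-case power above its level, however strong the effect. With $n>s$, sufficiently strong effects are uniformly detectable. When $n$ exceeds a large constant multiple of $s$, the smallest detectable fraction of explained variance is of order $\sqrt{pq}/n$ if $r$ is bounded, and of order $\sqrt{pq}/n+pq\sqrt s/n^2$ if $n\ge p\sqrt q$. In the remaining cases of this range we determine it within a factor of order $\sqrt r$. For growing rank this gives a second threshold: the known-covariance rate is attainable exactly when $n$ is at least of order $\sqrt{s\,pq}$. The new rate is achieved by a variance component test whose kernel is learned from the covariates through a penalized D-optimal design.
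\end{abstract}

\clearpage

\section{Introduction}

Many biomedical studies record a matrix for each subject, such as the voltages of an electroencephalogram arranged by time and electrode. Let $\Mb\in\R^{p\times q}$, $q\le p$, be this matrix and let $Y$ be a continuous response. The basic model is
\begin{equation}\label{model}
Y=\sum_{j,k}\eta_{jk}\Mb(j,k)+\sigma\varepsilon,\qquad \varepsilon\sim N(0,1),
\end{equation}
and the first task is to test $H_0:\etab=0$. When $pq$ exceeds the sample size $n$, the $F$-test does not exist. The usual substitute is a variance component test, such as the global test of Goeman, van de Geer, and van Houwelingen (2006) or GESAT (Lin \emph{et al.}, 2013). These tests treat $\Mb$ as a long vector. Building on the low-rank regression of Zhou, Li, and Zhu (2013), Hung and Jou (2016) proposed tests that assume ${\rm rank}(\etab)\le r$, which leaves only
\[
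s=r(p+q-r)
\]
parameters. They argued, with support from simulations, that this parsimony increases power. Their proposal raises two questions:
\begin{enumerate}
\item[(Q1)] How many observations are needed before a rank-$r$ effect can be detected at all?
\item[(Q2)] How weak an effect can then be detected, and how does the answer depend on $r$?
\end{enumerate}

The existing minimax theory does not favour the proposal. For square isotropic designs with known error variance, Carpentier and Nickl (2015) showed that the detection rate is the same for rank one as for full rank. Real matrix-covariates, however, are strongly correlated, and their $pq\times pq$ covariance cannot be estimated when $n<pq$. For unstructured coefficients, an unknown covariance is a serious obstacle to assessing the explained variance (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). For sparse coefficients, tests that need no knowledge of the covariance were given by Verzelen and Villers (2010).

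The closest work on low-rank coefficients is Law \emph{et al.} (2021). They bound the complexity of rank-constrained least squares by $r(p+q)$, up to logarithms, for every design, and deduce a power guarantee for a permutation test. This places detection no higher than the estimation scale $s/n$, up to logarithms. To our knowledge, the detection limits under unknown covariance have not been determined.

The aim of this article is to find these limits for Gaussian covariates. For (Q1) the answer is exact: uniform detection is impossible for $n<s$ and possible for $n>s$. Tests that are invariant under rotations of the vectorized covariate, GESAT among them, have no worst-case power for any $n<pq$, even against rank one. For (Q2), let $h^*$ be the smallest fraction of the variance of $Y$ that $\Mb$ must explain for uniform detection. We prove, for $n$ at least a large constant multiple of $s$, that
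\[
h^*\asymp\frac{\sqrt{pq}}{n}\quad\text{if $r$ is bounded},\qquad
h^*\asymp\frac{\sqrt{pq}}{n}+\frac{pq\sqrt s}{n^2}\quad\text{if } n\ge p\sqrt q .
\]
The second formula covers all such $n$ when $r\ge\sqrt q$. Elsewhere our bounds differ by a factor of order at most $\sqrt r$. The term $\sqrt{pq}/n$ is the rate for a known isotropic design, and the other term is the price of not knowing the covariance. For growing rank, this price disappears at $n\asymp\sqrt{s\,pq}$, the geometric mean of the parameter counts of the low-rank and the full model.

Section~2 states the results. Section~3 constructs the tests, and Section~4 describes the designs behind the lower bound. Section~5 discusses what remains open. The proofs are in the Appendix.

\section{The Detection Limits for $\etab$}

\subsection{Model specification}

Let $1\le r\le q\le p$ and $N=pq$. Note that $rp\le s\le 2rp$. We identify a $p\times q$ matrix with its vectorization, and write $\cV\subset\R^N$ for the cone of matrices of rank at most $r$. The data are $n$ independent copies of $(Y,\Mb)$ from (\ref{model}), where $\Mb\sim N(0,\Sigmab)$ is independent of $\varepsilon$. The positive definite $N\times N$ matrix $\Sigmab$ and the scale $\sigma>0$ are unknown and unrestricted. Let $y\in\R^n$ be the response vector and $\Xb$ the $n\times N$ data matrix.

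The size of the effect is the fraction of explained variance,
\[
h=\frac{\etab^T\Sigmab\etab}{\etab^T\Sigmab\etab+\sigma^2}.
\]
Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. For $h_0\in(0,1)$, define the best worst-case power and the detection boundary by
\[
\Pow(h_0)=\sup_\phi\ \inf_{\etab\in\cV,\ \Sigmab,\ \sigma:\ h\ge h_0}E\phi,
\qquad
h^*=\inf\{h_0:\Pow(h_0)\ge1-\beta\}.
\]
Here $\phi$ ranges over all tests, possibly randomized, that have level $\alpha$ for every $(\Sigmab,\sigma)$, and $\inf\emptyset=1$. The letters $c,C,C_0$ denote positive constants that depend at most on $(\alpha,\beta)$. The values of $c$ and $C$ may change from line to line.

\subsection{The sample size threshold}

Our first result answers (Q1) in finite samples.

\begin{thm}\label{thm.threshold}
\begin{itemize}
\item[(a)] If $n<s$, then $\Pow(h_0)=\alpha$ for every $h_0<1$.
\item[(b)] If $n>s$, then $\Pow(h_0)\to1$ as $h_0\to1$, with $(n,p,q,r)$ fixed.
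\end{itemize}
\end{thm}

Call a test rotation invariant if $\phi(y,\Xb O)=\phi(y,\Xb)$ for every orthogonal $N\times N$ matrix $O$. Examples are tests based on the GESAT statistic $\|\Xb^Ty\|^2$, calibrated by permutation or parametric bootstrap, and tests based on principal component regression. Any nonzero $\etab$ can be rotated into a rank-one matrix, and rotating $\Sigmab$ along with it preserves $h$. Theorem~\ref{thm.threshold}(a) with $r=q$ therefore gives the following.

\begin{cor}\label{cor.gesat}
If $n<pq$ and $h_0<1$, every rotation invariant test of level $\alpha$ has worst-case power at most $\alpha$ over the rank-one alternatives with $h\ge h_0$.
\end{cor}

\subsection{The minimax rate}

Our main result concerns (Q2).

\begin{thm}\label{thm.rate}
For all $1\le r\le q\le p$ and $n\ge C_0s$,
\begin{equation}\label{rate}
c\,\frac{\sqrt N}{n}\left\{1+\min\Big(\sqrt r,\frac{\sqrt{sN}}{n}\Big)\right\}
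\le h^*\le
C\,\frac{\sqrt N}{n}\left\{1+\min\Big(r,\frac{\sqrt{sN}}{n}\Big)\right\}.
\end{equation}
The lower bound holds for all $n\ge s$.
\end{thm}

Since $\sqrt{sN}/n\le\sqrt{2r}$ when $n\ge p\sqrt q$, three consequences can be read off.

\begin{cor}\label{cor.rate}
Let $n\ge C_0s$.
\begin{itemize}
\item[(a)] If $r$ is bounded, then $h^*\asymp\sqrt{pq}/n$.
\item[(b)] If $n\ge p\sqrt q$, and in particular if $r\ge\sqrt q$, then $h^*\asymp\sqrt{pq}/n+pq\sqrt s/n^2$.
\item[(c)] Along any sequence with $r\to\infty$, we have $h^*=O(\sqrt{pq}/n)$ if and only if $\sqrt{s\,pq}=O(n)$.
\end{itemize}
\end{cor}

For example, let $p=q$ and $r\asymp\sqrt p$. Uniform detection becomes possible at $n\asymp p^{3/2}$. The boundary then falls like $p^{11/4}/n^2$ until $n\asymp p^{7/4}$, and like $p/n$ afterwards. Rotation invariant tests have no worst-case power while $n<p^2$.

\begin{rmk}
Suppose that (\ref{model}) also contains an intercept and $m$ confounders $Z$ with a full-rank design, and that $\Mb$ given $Z$ is Gaussian with an unknown affine mean. An orthogonal transformation of the sample gives $n-m-1$ observations from our model, and $m+1$ independent observations with unrestricted means. A diffuse normal prior on those means makes the latter uninformative. Hence Theorems~\ref{thm.threshold} and~\ref{thm.rate} hold with $n-m-1$ in place of $n$. The threshold becomes $1+m+s$, which is the parameter count $s_r$ that Hung and Jou (2016) compare with $n$ when they choose the rank.
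\end{rmk}

\section{Tests that Attain the Upper Bound}

Both tests below have level $\alpha$ conditionally on $\Xb$. The Gaussian law of the covariates is used only in the power calculations.

\subsection{The low-rank likelihood ratio test}

The likelihood ratio test rejects for large values of
\[
\widehat h=1-\inf_{\etab\in\cV}\|y-\Xb\etab\|^2/\|y\|^2 .
\]
Its calibration needs a complexity bound that does not depend on the design. General covering bounds for algebraic sets, such as those of Zhang and Kileel (2023), would cost a logarithm. We use the following auxiliary bound instead.

\begin{lem}\label{lem.width}
Let $\mathcal L:\R^N\to\R^d$ be linear, let $g\sim N(0,I_d)$, and put $W=\sup\{(g^Tu)^2:u\in\mathcal L\cV,\ \|u\|\le1\}$. Then $EW\le rp+6r\sqrt N\le7s$.
\end{lem}

\begin{prop}\label{prop.lrt}
Let $n\ge C_0s$. The test that rejects when
\[
(n\widehat h)^{1/2}>(rp+6r\sqrt N)^{1/2}+(2/\alpha)^{1/2}
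\]
has level $\alpha$. It has power at least $1-\beta$ whenever $\etab\in\cV$ and $h\ge Cr\sqrt N/n$.
\end{prop}

\subsection{A variance component test with a learned kernel}

If $\Sigmab$ were known, one would use the kernel $\Xb\Sigmab^{-1}\Xb^T$ in place of the kernel $\Xb\Xb^T$ of GESAT. We build a substitute $\Gamma$ for $\Sigmab^{-1}$ out of low-rank directions, whose variances can be estimated from $O(s)$ observations.

For $x\in\R^\nu$ and a symmetric matrix $Q$ with trace zero, define
\[
T(Q,x)=\frac{\nu\,|x^TQx|}{\|Q\|_F\|x\|^2},\qquad T(0,x)=0.
\]
If $x\sim N(0,\sigma^2I)$, then $ET^2\le2\nu/(\nu+2)\le2$. When $n\ge2N$, we reject if $T(H-(N/n)I,y)>\sqrt{2/\alpha}$, where $H$ projects onto the column space of $\Xb$. This is a form of the $F$-test. When $n<2N$, we proceed as follows.

\bigskip
\hrule\vspace{0.25cm}\noindent\textbf{Learned kernel test}\vspace{0.25cm}\hrule
\begin{enumerate}
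\item Let $k=10\lfloor n/110\rfloor$. Take disjoint blocks $(y_i,\Xb_i)$, $i=1,2,3$, with $2k$, $3k$ and $6k$ observations.

\item Let $\mathcal B=\{b\in\cV:\|\Xb_1b\|=1\}$. Over the convex hull of $\{bb^T:b\in\mathcal B\}$, let $\Gamma$ maximize
\begin{equation}\label{dopt}
\log\det\Gamma-\frac{N^2}{2}\|Q_1\|_F^2,\qquad\text{where}\quad Q_1=\Xb_1\Gamma\Xb_1^T-\frac{I}{2k}.
\end{equation}

\item Form the $3k$ derived covariates $\Xb_3\Gamma\Xb_2^T$. Let $H$ project onto their span in $\R^{6k}$, and put $Q_2=H-I/2$.

\item Let the rows of $O$ be an orthonormal basis of the kernel of $H$, chosen as a function of $H$. Let $Q_3$ be $O\Xb_3\Gamma\Xb_3^TO^T$ with its diagonal set to zero.

\item Reject if one of $T_1=T(Q_1,y_1)$, $T_2=T(Q_2,y_3)$ and $T_3=T(Q_3,Oy_3)$ exceeds $\sqrt{6/\alpha}$.
\end{enumerate}
\hrule
\bigskip

We do not reject if $\Xb_1$ annihilates a nonzero element of $\cV$, or if the derived covariates are linearly dependent. Otherwise $\mathcal B$ is compact and spans $\R^N$, so the strictly concave criterion (\ref{dopt}) has a unique maximizer, which is positive definite.

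\begin{thm}\label{thm.kernel}
Let $n\ge C_0s$. The test of this subsection has level $\alpha$. For every $\Sigmab$, it has power at least $1-\beta$ whenever $\etab\in\cV$ and
\[
h\ge C\Big(\frac{\sqrt N}{n}+\frac{N\sqrt s}{n^2}\Big).
\]
\end{thm}

Proposition~\ref{prop.lrt} and Theorem~\ref{thm.kernel} together give the upper bound in (\ref{rate}).

Without its penalty, (\ref{dopt}) is the D-optimal design problem of Kiefer and Wolfowitz (1960). The penalty turns their optimality condition into a dichotomy. For each low-rank direction $b$, either $Q_1$ already detects $b$ in the first block, or $Q_1$ is small and $\Gamma\succeq bb^T/(2N)$. In the second case $\Gamma$ retains the signal, and it remains to show that its noise is small on new data.

This is the main technical step. Let $\tail_k(S)$ be the Frobenius distance from $S$ to the matrices of rank at most $k$, and let $\cK$ be the intersection of $\Sigmab^{1/2}\cV$ with the unit ball.

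\begin{prop}\label{prop.re}
Let $k\ge Cs$ be a multiple of $10$, and let $G',G''$ be independent $k\times N$ standard Gaussian matrices. With probability at least $1-Ce^{-ck}$, every $S$ in the convex hull of $\{vv^T:v\in\cK\}$ satisfies
\[
\tail_k(S)\le\frac Ck\left(\|G'SG''^T\|_F+\sqrt s\right).
\]
The constants are absolute.
\end{prop}

Thus $2k$ observations act like $k^2$ measurements of the kernel, which is the source of the $n^{-2}$ in the rate. The proposition does not control the leading $k$ eigenvalues of $S$. Steps~3 and~4 remove them by treating the derived covariates as confounders.

\section{Designs that Hide a Low-rank Effect}\label{sec.lower}

The lower bound uses a latent factor design with random loadings. Let $F$ ($n\times d$) and $\Lambda$ ($d\times N$) be standard Gaussian matrices, and let $z,\varepsilon\sim N(0,I_n)$. Draw a unit vector of $\cV$ as
\begin{equation}\label{prior}
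v=UV^T/\sqrt{rp},
\end{equation}
where $U$ is a $p\times r$ matrix of independent random signs and $V$ is a uniformly random $q\times r$ matrix with orthonormal columns. All these variables are independent. We compare
\begin{equation}\label{mixtures}
\begin{aligned}
P_0:&\quad \Xb=d^{-1/2}F\Lambda, && y=\varepsilon,\\
P_1:&\quad \Xb=d^{-1/2}F\Lambda(I-vv^T)+zv^T, && y=\sqrt h\,z+\sqrt{1-h}\,\varepsilon .
\end{aligned}
\end{equation}
Given $(\Lambda,v)$, the rows are independent and identically distributed Gaussian vectors. Under $P_1$ they follow (\ref{model}) with $\etab=\sqrt h\,v$ and explained fraction $h$. Section~A.5 proves that $P_0$ and $P_1$ are close.

Informally, the factors make $\|\Xb^Ty\|^2/n$ fluctuate by $N/\sqrt d$, which masks a signal $nh$ of that size. Fewer factors give better masking. But $v$ is the one direction from which the factors are absent, and this leaves about $n^2/d$ units of information about $v$ in the covariates. It stays hidden among the $e^{cs}$ low-rank candidates if $n^2/d$ is small compared with $s$. Taking $d\asymp n^2/s$ gives $nh\asymp N\sqrt s/n$.

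The comparison uses the second moment method, with an unknown variance absorbing the signal, as in Ingster, Tsybakov, and Verzelen (2010). Here the variance in question is that of the covariates in the direction of $y$.

\section{Conclusion}

In the Gaussian model with unknown covariance, the parsimony advocated by Hung and Jou (2016) has a precise value. It lowers the sample size threshold for detection from $pq$ to $s$. It also restores the known-covariance rate, from $n\asymp s$ onwards for bounded rank and from $n\asymp\sqrt{s\,pq}$ onwards for growing rank.

Several questions remain. When $r\to\infty$ and $s\lesssim n\ll p\sqrt q$, we have not closed the gap of at most $\sqrt r$ in (\ref{rate}). We have not treated $n=s$, nor found the rate for $s<n<C_0s$. Both tests optimize over $\cV$, and we do not claim that they run in polynomial time. Finally, our power results do not cover binary responses or non-Gaussian covariates such as products of genetic markers.

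\begin{center}
{\large REFERENCES}
\end{center}
\begin{description}
\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Mathematical Research Letters} 8, 233-248.

\item Carpentier, A. and Nickl, R. (2015). On signal detection and confidence sets for low rank inference problems. \emph{Electronic Journal of Statistics} 9, 2675-2688.

\item Coman, D., Marinescu, G., and Nguy\^en, V.-A. (2019). Holomorphic sections of line bundles vanishing along subvarieties. arXiv:1909.00328.

\item Goeman, J. J., van de Geer, S. A., and van Houwelingen, H. C. (2006). Testing against a high dimensional alternative. \emph{Journal of the Royal Statistical Society: Series B} 68, 477-493.

\item Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Lecture Notes in Mathematics} 1317, 84-106.

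\item Halko, N., Martinsson, P. G., and Tropp, J. A. (2011). Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Review} 53, 217-288.

\item Hung, H. and Jou, Z.-Y. (2016). A low-rank based estimation-testing procedure for matrix-covariate regression. arXiv:1607.02957.

\item Ingster, Y. I., Tsybakov, A. B., and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electronic Journal of Statistics} 4, 1476-1526.

\item Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics} 12, 363-366.

\item Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. \emph{Advances in Neural Information Processing Systems} 31.

\item Law, M., Ritov, Y., Zhang, R., and Zhu, Z. (2021). Rank-constrained least-squares: Prediction and inference. arXiv:2111.14287.

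\item Lin, X., Lee, S., Christiani, D. C., and Lin, X. (2013). Test for interactions between a genetic marker set and environment in generalized linear models. \emph{Biostatistics} 14, 667-681.

\item Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980-1981}, expos\'e 5.

\item Rost, H. (1981). Non-equilibrium behaviour of a many particle process: Density profile and local equilibria. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 58, 41-53.

\item Sturmfels, B. (1990). Gr\"obner bases and Stanley decompositions of determinantal ideals. \emph{Mathematische Zeitschrift} 205, 137-144.

\item Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli} 24, 3683-3710.

\item Verzelen, N. and Villers, F. (2010). Goodness-of-fit tests for high-dimensional Gaussian linear models. \emph{Annals of Statistics} 38, 704-752.

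\item Zhang, Y. and Kileel, J. (2023). Covering number of real algebraic varieties and beyond: Improved bounds and applications. arXiv:2311.05116.

\item Zhou, H., Li, L., and Zhu, H. (2013). Tensor regression with applications in neuroimaging data analysis. \emph{Journal of the American Statistical Association} 108, 540-552.
\end{description}

\section*{Appendix}

We use the standard Gaussian inequalities (concentration, Poincar\'e, Anderson, Chevet and Sudakov) by name. Our tests do not depend on the scale of $y$. In power calculations we may therefore write
\begin{equation}\label{standard}
\Xb=G\Sigmab^{1/2},\qquad v=\frac{\Sigmab^{1/2}\etab}{\|\Sigmab^{1/2}\etab\|},\qquad y=\sqrt h\,Gv+\sqrt{1-h}\,\varepsilon,
\end{equation}
where $G$ and $\varepsilon$ are independent and standard Gaussian. Marginally, $y\sim N(0,I_n)$.

\subsection*{A.1\quad Proof of Theorem~\ref{thm.threshold}}

A rank-$r$ matrix whose leading $r\times r$ block $\etab_{11}$ is invertible is determined by the $s$ free entries in its first $r$ rows and columns, through $\etab_{22}=\etab_{21}\etab_{11}^{-1}\etab_{12}$. Such matrices are dense in $\cV$.

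(a) Set the first entry to one, and let the vector $w$ of the other $s-1$ free entries be standard Gaussian. Write the resulting element of $\cV$ as $(1,b(w)^T)^T$. Outside a closed null set, $b$ is smooth and its Jacobian has rank $s-1$. Let $X'$ be an $n\times(N-1)$ standard Gaussian matrix and let $z,\varepsilon\sim N(0,I_n)$, all independent. For $\delta>0$ put
\[
\Xb=[\,\delta z-X'b(w),\ X'\,],\qquad y=\sqrt{h_0}\,z+\sqrt{1-h_0}\,\varepsilon .
\]
Given $w$, this is model (\ref{model}) with a positive definite covariance, $\etab=\sqrt{h_0}\,\delta^{-1}(1,b(w)^T)^T$ and $h=h_0$. Replacing $y$ by $\varepsilon$ gives a mixture of null distributions.

Since $n\le s-1$, the map $w\mapsto X'b(w)$ has a surjective derivative for almost every $(X',w)$. So for almost every $X'$, the vector $X'b(w)$ has a conditional Lebesgue density on $\R^n$. Translation is continuous in $L^1$. Conditioning on $(X',z,\varepsilon)$ and using dominated convergence, we see that deleting the term $\delta z$ changes either mixture by $o(1)$ in total variation as $\delta\to0$. After this deletion the two laws coincide, since in both $y\sim N(0,I_n)$ is independent of $\Xb$. Hence $\Pow(h_0)\le\alpha$. The constant test gives equality.

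(b) The entries of $\det(\etab_{11})\etab$ are forms of degree $r+1$ in the $s$ free entries. Composition with $\Xb\det(\etab_{11})\etab$ therefore maps the forms of degree $j$ on $\R^n$ linearly into a space of dimension $O(j^{s-1})$. Since $n>s$, this map has a nonzero kernel for some $j$ that depends only on $(n,p,q,r)$. So for every $\Xb$ there is a form $f$ of degree $j$, with unit coefficient vector, that vanishes on $\Xb\cV$.

These forms make up a compact set, and they are uniformly Lipschitz on the unit ball. For $u$ uniform on the sphere, $\sup_fP(|f(u)|\le x)\to0$ as $x\to0$, since otherwise a limiting nonzero form would vanish on a set of positive measure. Now $1-\widehat h$ is the squared distance from $y/\|y\|$ to $\Xb\cV$. Hence there is $x_0>0$, not depending on $\Xb$, such that rejecting when $1-\widehat h\le x_0$ has level $\alpha$. Under (\ref{standard}), $1-\widehat h\le(1-h)\|\varepsilon\|^2/\|y\|^2$. This tends to zero in probability as $h\to1$, uniformly in $(\etab,\Sigmab)$. \qed

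\subsection*{A.2\quad Proofs of Lemma~\ref{lem.width} and Proposition~\ref{prop.lrt}}

The proof of the lemma combines two known devices: leading terms of products of minors (Sturmfels, 1990), and reproducing kernels of polynomials with prescribed vanishing (see Coman, Marinescu, and Nguy\^en, 2019).

\begin{proof}[Proof of Lemma~\ref{lem.width}]
We have $W=\sup_{\etab\in\cV}\{2g^T\mathcal L\etab-\|\mathcal L\etab\|^2\}$. Replace $\mathcal L\etab$ by $(\mathcal L\etab,\delta\etab)$ and let $\delta\to0$. By Fatou's lemma it suffices to treat injective maps, and hence invertible $N\times N$ matrices $\mathcal L$.

For $z\in\mathbb C^N$, let $W_{\mathbb C}(z)$ be the maximum of $|u^*z|^2$ over unit vectors $u=\mathcal L\etab$, with $\etab$ complex of rank at most $r$. Take $z=(g+ig')/\sqrt2$, where $g'$ is an independent copy of $g$. The set $\mathcal L\cV$ is a union of $rp$-dimensional subspaces, one for each $r$-dimensional row space. If $P$ projects onto one of them, then $2W_{\mathbb C}(z)\ge\|Pg\|^2+\|Pg'\|^2$. Averaging over $g'$ and then maximizing over $P$ gives $EW\le2EW_{\mathbb C}(z)-rp$. It is thus enough to prove
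\begin{equation}\label{complex}
EW_{\mathbb C}(z)\le r(\sqrt p+\sqrt q)^2 .
\end{equation}

Order the cells of the $p\times q$ array coordinatewise. For a nonnegative array $a$, let $L(a)$ be its largest sum along a chain. Suppose that $a$ has integer entries with total $j$. Regard it as a multiset of cells, with the copies of each cell linearly ordered. Grouping its elements by height splits it into $L(a)$ antichains. Each antichain is the antidiagonal of a minor of $\etab$. Let $f_a$ be the product of these minors.

In the lexicographic order that lists the variables row by row from right to left, the leading monomial of $f_a$ has exponent $a$. So the $f_a$ are a basis of the $D$-dimensional space of forms of degree $j$. By multilinearity, a minor of size $i$ vanishes to order at least $i-r$ at every complex matrix of rank at most $r$. Hence $f_a$ vanishes there to order at least $j-rL(a)$.

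Let $\zeta$ be uniform on the unit sphere of $\mathbb C^N$, and give forms the norm $(E|f(\zeta)|^2)^{1/2}$. For a subspace $\mathcal J$, put $K_{\mathcal J}(x)=\sup\{|f(x)|^2:f\in\mathcal J,\ \|f\|\le1\}$, so that $EK_{\mathcal J}(\zeta)=\dim\mathcal J$. For an integer $t$, take $\mathcal J={\rm span}\{f_a\circ\mathcal L^{-1}:rL(a)\le t\}$.

Fix a unit vector $x$, and choose unitary coordinates whose first axis is a maximizer $u$ in $W_{\mathbb C}(x)$. Elements of $\mathcal J$ vanish to order at least $j-t$ at $u$, so they have degree at most $t$ in the first coordinate. The monomials are orthogonal, and the one with exponent $a$ has squared norm $\{D\binom ja\}^{-1}$, where $\binom ja$ is the multinomial coefficient. Therefore
\[
K_{\mathcal J}(x)\le D\,P\{{\rm Bin}(j,W_{\mathbb C}(x))\le t\}.
\]
Let $a$ be uniform among the integer arrays with total $j$. Integrating over $x$ gives $P\{rL(a)\le t\}\le P\{{\rm Bin}(j,W_{\mathbb C}(\zeta))\le t\}$ for every $t$. It follows that $EW_{\mathbb C}(\zeta)\le rEL(a/j)$.

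As $j\to\infty$, $a/j$ converges in law to the uniform distribution on the simplex. Multiplying by $N$ and using homogeneity, we get $EW_{\mathbb C}(z)\le rEL(\xi)$, where $\xi$ has independent standard exponential entries. By Rost (1981), the value of $L$ for such an array of size $ip\times iq$, divided by $i$, tends to $(\sqrt p+\sqrt q)^2$. Concatenating chains in its $i$ diagonal blocks shows that this limit is at least $EL(\xi)$. This proves (\ref{complex}).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.lrt}]
Under $H_0$ and given $\Xb$, $\widehat h^{1/2}$ is a 1-Lipschitz function of the uniform unit vector $y/\|y\|$. Its variance is at most $1/(n-1)\le2/n$ by the spherical Poincar\'e inequality. Lemma~\ref{lem.width} gives $nE\widehat h\le rp+6r\sqrt N$. Chebyshev's inequality now gives the level.

The squared critical value is at most $rp+Cr\sqrt N$. Under (\ref{standard}), $\Xb\cV$ almost surely contains an $rp$-dimensional subspace through $Gv$. Let $H$ project onto it, and put $Q=H-(rp/n)I$. Then
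\[
n\widehat h-rp\ge n\,y^TQy/\|y\|^2 .
\]
Given $\Xb$, $y^TQy$ has mean $h\|Gv\|^2(1-rp/n)$ and variance at most $2rp+4h\|Gv\|^2$. Both $\|Gv\|^2$ and $\|y\|^2$ lie in $[n/2,2n]$ with probability at least $1-Ce^{-cn}$. If $nh$ is at least a large multiple of $r\sqrt N\ge\sqrt{rp}$, Chebyshev's inequality gives $n\widehat h-rp\ge nh/16$ with probability at least $1-\beta$, and the test rejects.
\end{proof}

\subsection*{A.3\quad Proof of Proposition~\ref{prop.re}}

We first treat a fixed matrix, with a failure probability that is exponentially small in $k^2$.

\begin{lem}\label{lem.small}
If $k$ is a positive multiple of $10$, then for every $N\times N$ matrix $S$,
\[
P\{\|G'SG''^T\|_F<k\,\tail_k(S)/3\}\le2e^{-k^2/160}.
\]
\end{lem}

\begin{proof}
We may assume that $S$ is diagonal with entries $\lambda_1\ge\lambda_2\ge\dots\ge0$, and that $f=\tail_k(S)>0$. We have $\sum_i\min(\lambda_i^2,f^2/k)\ge f^2$. Indeed, either the first $k$ terms all equal $f^2/k$, or none of the later terms is truncated. So we can lower the entries to obtain $S_0$ with $\|S_0\|_F=f$ and $\|S_0\|_\op\le f/\sqrt k$. By Anderson's inequality given $G''$, replacing $S$ by $S_0$ can only increase $P\{\|G'SG''^T\|_F<kf/3\}$.

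Put $B=S_0G''^T$ and $f_B=\tail_{k/10}(B)$. Both $\|B\|_\op$ and $f_B$ are $(f/\sqrt k)$-Lipschitz functions of $G''$. Chevet's inequality gives $E\|B\|_\op\le2f$, so $E\|B\|_\op^2\le5f^2$. Hence
\[
Ef_B^2\ge E\|B\|_F^2-\frac k{10}E\|B\|_\op^2\ge\frac{kf^2}{2}.
\]
Since ${\rm Var}(f_B)\le f^2/k$, we get $Ef_B\ge0.7\sqrt kf$. By concentration, $P(f_B<\sqrt kf/2)\le e^{-k^2/50}$.

Given $B$, $\|G'B\|_F^2$ is a sum of independent $\chi^2_k$ variables weighted by the squared singular values of $B$. As above, we can lower the weights so that they sum to $f_B^2$ and none exceeds $10f_B^2/k$. A sum with weights $w_i$ falls $x$ below its mean with probability at most $\exp\{-x^2/(4k\sum w_i^2)\}$. Thus $\|G'B\|_F^2\ge kf_B^2/2$ except with probability $e^{-k^2/160}$. Outside the two exceptional events, $\|G'B\|_F^2\ge k^2f^2/8$.
\end{proof}

To make this bound uniform, we use a multiscale form of Maurey's sampling argument (Pisier, 1981).

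\medskip
\noindent\emph{Step 1: nets.} For $v_0\in\cK$ and $l\ge0$, the set $\{2^l(v-v_0):v\in\cK,\ \|v-v_0\|\le2^{-l}\}$ lies in the unit ball. It also lies in the image under $\Sigmab^{1/2}$ of the matrices of rank at most $\min(2r,q)$. By Lemma~\ref{lem.width} and Sudakov's inequality, its $\frac12$-separated subsets have at most $e^{Cs}$ points. Starting from $\cK_0=\{0\}$, we obtain inductively $2^{-l}$-nets $\cK_l\subset\cK$ with $|\cK_l|\le e^{Csl}$. For $l\ge1$ let
\[
\cD_l=\{2^l(x-x'):x\in\cK_l,\ x'\in\cK_{l-1},\ \|x-x'\|\le3\cdot2^{-l}\}.
\]
We call its elements vectors of level $l$. They have norm at most 3, and $|\cD_l|\le e^{C_1sl}$ for an absolute constant $C_1$. By telescoping, every $v\in\cK$ can be written as
\begin{equation}\label{telescope}
v=\sum_{l\ge1}2^{-l}w_l(v),\qquad w_l(v)\in\cD_l .
\end{equation}

\noindent\emph{Step 2: two events.} By concentration and a union bound, with probability at least $1-Ce^{-k}$,
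\begin{equation}\label{event1}
\max(\|G'w\|^2,\|G''w\|^2)\le Ckl\qquad\text{for all } l\ge1,\ w\in\cD_l .
\end{equation}
Let $J=\lfloor c_1k^2/s\rfloor$. Let $\mathcal F$ be the set of matrices $J^{-1}\sum_{i=1}^Jw_iw_i'^T$ whose $2J$ vectors have levels summing to at most $16J$. There are at most $2^{16J}$ sequences of levels, so $|\mathcal F|\le2^{16J}e^{16C_1sJ}\le e^{k^2/320}$ for a small absolute constant $c_1$. The assumption $k\ge Cs$ ensures $J\ge1$. By Lemma~\ref{lem.small}, with probability at least $1-2e^{-k^2/320}$,
\begin{equation}\label{event2}
\tail_k(\widehat S)\le3\|G'\widehat SG''^T\|_F/k\qquad\text{for all }\widehat S\in\mathcal F .
\end{equation}

\noindent\emph{Step 3: sampling.} Fix $G',G''$ satisfying (\ref{event1}) and (\ref{event2}). Let $S=E(vv^T)$ for a finitely supported random $v\in\cK$. Draw levels $l,l'$, independent of each other and of $v$, with $P(l=i)=P(l'=i)=2^{-i}$. Put $w=w_l(v)$ and $w'=w_{l'}(v)$. By (\ref{telescope}) and (\ref{event1}),
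\[
E(ww'^T)=S,\qquad\|ww'^T\|_F\le9,\qquad E\|G'ww'^TG''^T\|_F^2\le Ck^2,
\]
and $E(l+l')=4$. Let $\widehat S$ be the average of $J$ independent copies of $ww'^T$. By Markov's inequality, each of the statements
\[
\widehat S\in\mathcal F,\qquad\|\widehat S-S\|_F\le C/\sqrt J,\qquad\|G'(\widehat S-S)G''^T\|_F\le Ck/\sqrt J
\]
fails with probability at most $1/4$. So some realization satisfies all three. Since $\tail_k$ is 1-Lipschitz, (\ref{event2}) gives $\tail_k(S)\le3\|G'SG''^T\|_F/k+C/\sqrt J$. Finally, $J^{-1/2}\le C\sqrt s/k$. \qed

\subsection*{A.4\quad Proof of Theorem~\ref{thm.kernel}}

The matrices $Q_i$ have trace zero, and they and $O$ depend only on $\Xb$. The level follows from $ET^2\le2$ and Markov's inequality. For the power we use three published results.
\begin{itemize}
\item[(i)] (Carbery and Wright, 2001.) If $f$ is a polynomial of degree at most four in Gaussian variables, then $P(|f|<x|Ef|)\le Cx^{1/4}$ for all $x>0$.
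\item[(ii)] (Gordon, 1988.) If $G$ is a $\nu\times N$ standard Gaussian matrix and $\mathcal A$ is a compact set of unit vectors, then $E\min_{x\in\mathcal A}\|Gx\|\ge\sqrt{\nu-1}-E\max_{x\in\mathcal A}g^Tx$, where $g\sim N(0,I_N)$.
\item[(iii)] (Halko, Martinsson, and Tropp, 2011, Theorem~10.5.) Let $k\ge2$ and $3k\le N$. If $G$ is a $3k\times N$ standard Gaussian matrix, $S$ is a fixed $N\times N$ matrix and $\Pi$ projects onto the range of $SG^T$, then $E\|(I-\Pi)S\|_F\le\sqrt2\,\tail_k(S)$.
\end{itemize}
Below we discard fewer than twenty exceptional events. Each has probability at most $\beta/20$ once $c$ is small and $C,C_0$ are large. We use the notation (\ref{standard}).

If $n\ge2N$, the matrix $Q=H-(N/n)I$ has $\|Q\|_F\le\sqrt N$ and $E(y^TQy\mid\Xb)\ge h\|Gv\|^2/2$. We may assume $\|Gv\|^2\ge n/2$ and $\|y\|^2\le2n$. Then (i) gives $T\ge cnh/\sqrt N$, which suffices.

Now let $n<2N$, so that $k\asymp n$ and $3k<N$. Write $\Xb_i=G_i\Sigmab^{1/2}$. We may assume $\|y_1\|^2+\|y_3\|^2\le Ck$ and $\|G_1v\|^2\le4k$. By (ii), Lemma~\ref{lem.width} and concentration, we may also assume
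\[
\|G_1x\|\ge\sqrt k\,\|x\|\qquad\text{for all }x\in\Sigmab^{1/2}\cV .
\]
Then $\Gamma$ is well defined and $\sqrt k\,\Sigmab^{1/2}\mathcal B\subset\cK$. So $S=k\Sigmab^{1/2}\Gamma\Sigmab^{1/2}$ lies in the convex hull of $\{xx^T:x\in\cK\}$. If $G',G''$ are the two halves of $G_1$, the off-diagonal block of $Q_1$ is $G'SG''^T/k$. Proposition~\ref{prop.re} therefore gives
\begin{equation}\label{tailS}
\tail_k(S)\le C(\|Q_1\|_F+\sqrt s/k).
\end{equation}

\noindent\emph{The dichotomy.} Let $b=\etab/\|\Xb_1\etab\|\in\mathcal B$ and $u=\Xb_1b$. The derivative of (\ref{dopt}) at $\Gamma$ in the direction $bb^T-\Gamma$ is not positive. Since $\tr\,Q_1=0$, this reads
\begin{equation}\label{kkt}
b^T\Gamma^{-1}b\le N+N^2(u^TQ_1u-\|Q_1\|_F^2).
\end{equation}

Suppose first that $u^TQ_1u\ge1/N+\|Q_1\|_F^2/2$. Then $Q_1\ne0$ and $u^TQ_1u\ge\|Q_1\|_F/\sqrt N$. Since $E(y_1^TQ_1y_1\mid\Xb_1)=h\|G_1v\|^2u^TQ_1u$, (i) gives
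\begin{equation}\label{T1}
T_1\ge ckh/\sqrt N .
\end{equation}

In the opposite case, (\ref{kkt}) gives $b^T\Gamma^{-1}b+N^2\|Q_1\|_F^2/2\le2N$. We have $b^T\Gamma^{-1}b=k\,v^TS^{-1}v/\|G_1v\|^2$. Together with (\ref{tailS}), this yields
\begin{equation}\label{case2}
v^TS^{-1}v\le8N,\qquad\tail_k(S)\le C(N^{-1/2}+\sqrt s/k).
\end{equation}
We show that $T_2$ or $T_3$ is then large. Let $\Pi$ project onto the range of $SG_2^T$. Put $w=(I-\Pi)v$ and $S_\perp=(I-\Pi)S(I-\Pi)$. By (iii) and Markov's inequality given $G_1$, we may assume $\|S_\perp\|_F\le C\,\tail_k(S)$.

The derived covariates are $G_3SG_2^T/k$. So $H$ projects onto the column space of $G_3\Pi$, which has dimension $3k$ almost surely. We may assume $\|G_3\Pi v\|^2\ge k\|\Pi v\|^2$. From now on we condition on $(G_1,G_2,G_3\Pi)$, which fixes $H$ and $O$.

\medskip
\noindent\emph{The statistic $T_2$.} Conditionally, $y_3$ is Gaussian with mean $\sqrt h\,G_3\Pi v$ and a scalar covariance matrix. Thus $y_3^TQ_2y_3$ has mean $h\|G_3\Pi v\|^2/2$, while $\|Q_2\|_F^2=3k/2\le N$. By (i),
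\begin{equation}\label{T2}
T_2\ge ckh\|\Pi v\|^2/\sqrt N .
\end{equation}

\noindent\emph{The statistic $T_3$.} We have $OG_3\Pi=0$. Given the first two blocks, $G_3(I-\Pi)$ is independent of $G_3\Pi$. So the conditional law of $(OG_3,Oy_3)$ is that of
\[
\big(\widetilde G(I-\Pi),\ \widetilde y\big),\qquad\widetilde y=\sqrt h\,\widetilde Gw+\sqrt{1-h}\,\widetilde\varepsilon,
\]
where $\widetilde G$ and $\widetilde\varepsilon$ are independent and standard Gaussian with $3k$ rows. In this representation $kQ_3$ is the off-diagonal part of $\widetilde GS_\perp\wid{}etilde G^T$. Independence of the rows gives
\[
E(\widetilde y^TkQ_3\widetilde y)=3k(3k-1)h\,w^TSw,\qquad E\|kQ_3\|_F^2=3k(3k-1)\|S_\perp\|_F^2 .
\]
The first quantity is the mean of a polynomial of degree four. By (i), Markov's inequality and $\|Oy_3\|\le\|y_3\|$, we get $T_3\ge ckh\,w^TSw/\|S_\perp\|_F$. The Cauchy--Schwarz inequality gives $w^TSw\ge(w^Tv)^2/(v^TS^{-1}v)$, and $w^Tv=\|w\|^2$. By (\ref{case2}),
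\begin{equation}\label{T3}
T_3\ge\frac{ckh\|w\|^4}{\sqrt N+N\sqrt s/k}.
\end{equation}

Since $\|\Pi v\|^2+\|w\|^2=1$, the bounds (\ref{T1}), (\ref{T2}) and (\ref{T3}) show that
\[
\max(T_1,T_2,T_3)\ge\frac{cnh}{\sqrt N+N\sqrt s/n}
\]
with probability at least $1-\beta$. This proves the theorem. \qed

\subsection*{A.5\quad Proof of the lower bound in Theorem~\ref{thm.rate}}

We need a bound on the overlap of two draws from (\ref{prior}) whose leading term is exact.

\begin{lem}\label{lem.overlap}
Let $t=v^Tv'$ for independent draws $v,v'$ from (\ref{prior}). There is a universal function $\omega$, with $\omega(x)\to0$ as $x\to0$, for which the following holds. If $x\le1/16$, $\theta^2\le xrN$, $0\le\kappa\le xrp$ and $\kappa\theta^2\le xN^2$, then
\[
E\exp\{\theta t+\kappa t^2-\theta^2/(2N)\}\le1+\omega(x).
\]
\end{lem}

\begin{proof}
Put $B=V^TV'$ and $\Phi=\|B\|_F^2$. Then $\Phi$ has the law of $\sum_{i\le r}P_{ii}$, where $P$ is a uniformly random rank-$r$ projection in $\R^q$. For $i\le r<j$, conjugate $P$ by a rotation in the $(i,j)$ plane. The derivatives of $\Phi$ and $P_{ij}$ in the angle are $2P_{ij}$ and $P_{jj}-P_{ii}$. By invariance, the derivative of $P_{ij}e^{\gamma\Phi}$ has mean zero. Summing over $i\le r<j$ gives
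\[
E\Big[\Big(r^2-q\Phi+2\gamma\sum_{i\le r<j}P_{ij}^2\Big)e^{\gamma\Phi}\Big]=0 .
\]
The inner sum is at most $\Phi$. So the derivative of $\log Ee^{\gamma\Phi}$ is at most $r^2/(q-2\gamma)$ for $0\le\gamma<q/2$, and
\begin{equation}\label{chisq}
Ee^{\gamma\Phi}\le(1-2\gamma/q)^{-r^2/2}.
\end{equation}

In terms of the rows $U_j$ and $U_j'$, we have $t=(rp)^{-1}\sum_{j\le p}U_j^TBU_j'$, and $\|B\|_\op\le1$. Averaging over $U$ with $\cosh u\le e^{u^2/2}$ gives
\begin{equation}\label{global}
\log Ee^{\lambda t}\le\lambda^2/(2rp)\qquad\text{for all }\lambda .
\end{equation}
The same inequality for $\cosh$ lets us replace first $U$ and then $U'$ by Gaussian matrices. Put $\rho=\lambda^2/(r^2N)$, and note that $\lambda^2/(rp)^2=\rho q/p\le\rho$. For $\rho\le1/4$,
\[
E(e^{\lambda t}\mid B)\le\det\Big(I-\frac{\rho q}{p}BB^T\Big)^{-p/2}\le\exp\Big\{\frac{q\rho\,\Phi}{2(1-\rho)}\Big\}.
\]
By (\ref{chisq}), $\log Ee^{\lambda t}\le\frac{r^2}{2}\log\frac{1-\rho}{1-2\rho}\le\frac{r^2}{2}(\rho+4\rho^2)$. That is,
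\begin{equation}\label{local}
\log Ee^{\lambda t}\le\frac{\lambda^2}{2N}+\frac{2\lambda^4}{r^2N^2}\qquad\text{for }|\lambda|\le r\sqrt N/2 .
\end{equation}

Write $e^{\theta t+\kappa t^2}=E_\xi e^{\lambda t}$, where $\lambda=\theta+\sqrt{2\kappa}\,\xi$ and $\xi\sim N(0,1)$. Note that $|\theta|\le r\sqrt N/4$. If $\sqrt{2\kappa}|\xi|\le r\sqrt N/4$, then (\ref{local}) and the assumptions give
\[
\log E_te^{\lambda t}-\theta^2/(2N)\le16x^2+\sqrt{2x}\,|\xi|+3x\xi^2 .
\]
Otherwise $\xi^2>1/(32x)$ and $|\lambda|\le2\sqrt{2\kappa}|\xi|$, so (\ref{global}) gives $\log E_te^{\lambda t}\le4x\xi^2$. The expectation in the lemma is therefore at most
\[
Ee^{16x^2+\sqrt{2x}|\xi|+3x\xi^2}+E\big[e^{4x\xi^2};\ \xi^2>1/(32x)\big],
\]
which tends to one as $x\to0$.
\end{proof}

We also use a Gaussian identity. Let $p_0$ be the standard normal density. For $i=1,2$, let $p_i$ be the density of $N(m_i,I+E_i)$, where $\|E_i\|_\op\le1/2$. Put $x_1=E_2m_1$, $x_2=E_1m_2$ and $J=(I-E_1E_2)^{-1}$. Completing the square gives
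\begin{equation}\label{gauss}
\begin{aligned}
\log\int\frac{p_1p_2}{p_0}={}&\tfrac12\log\det J+m_1^Tm_2+\tfrac12m_1^Tx_1+\tfrac12m_2^Tx_2\\
&+x_1^TJx_2+\tfrac12x_1^TJE_1x_1+\tfrac12x_2^TE_2Jx_2 .
\end{aligned}
\end{equation}
The second line is at most $C(\|x_1\|^2+\|x_2\|^2)$. The power series of the logarithm gives $\log\det J\le\tr(E_1E_2)+\|E_1E_2\|_F^2$.

Let $n\ge s$ and let $\epsilon>0$ be small. We treat the two values
\begin{equation}\label{twovalues}
nh=\epsilon\sqrt N\qquad\text{and}\qquad nh=\epsilon\min(\sqrt{rN},\,N\sqrt s/n).
\end{equation}
In both cases $h\le\epsilon$, because $\sqrt{rN}\le rp\le n$. For each value we exhibit a null mixture and an alternative mixture whose total variation distance tends to zero as $\epsilon\to0$, uniformly in $(n,p,q,r)$. For $\epsilon$ small enough that this distance is below $1-\alpha-\beta$, we get $h^*\ge h$. The two values together give the lower bound in (\ref{rate}). The constants below do not depend on $\epsilon$.

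\medskip
\noindent\emph{The first value.} Take $\Sigmab=I$ and ${\rm Var}(Y)=1$, with $\etab=0$ or $\etab=\sqrt h\,v$. Apply (\ref{gauss}) to one observation $(Y,\Mb)$ under two draws $v,v'$. The means vanish and $\det J=(1-ht)^{-2}$. So the second moment of the likelihood ratio is
\[
E(1-ht)^{-n}\le E\exp(nht+nh^2t^2)\le e^{\epsilon^2/2}\{1+\omega(\epsilon)\},
\]
by Lemma~\ref{lem.overlap} with $\theta=nh$ and $\kappa=nh^2$. This tends to one, as required.

\medskip
\noindent\emph{The second value.} Use the mixtures (\ref{mixtures}) with $d=\lceil n^2/(\epsilon s)\rceil\ge n/\epsilon$. Put $\Omega=FF^T/d$. Given $F$, the columns of $d^{-1/2}F\Lambda$ are independent $N(0,\Omega)$ vectors. Under both mixtures, $y\sim N(0,I_n)$ is independent of $\Omega$.

The covariances $\Sigmab$ in (\ref{mixtures}) may be singular, but this is harmless. Adding independent $N(0,\delta)$ noise to the entries of $d^{-1/2}F\Lambda$ makes them positive definite, keeps $\etab$ and $h$ unchanged, and replaces $\Omega$ by $\Omega+\delta I$. Since $\Omega$ is invertible almost surely, the perturbed mixtures converge in total variation as $\delta\to0$.

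We pass from $P_0$ to $P_1$ through an intermediate law $P_+$. Under $P_+$, the pair $(y,\Omega)$ is distributed as above, and given this pair the columns of $\Xb$ are independent $N(0,\Omega_+)$ vectors, where
\[
\Omega_+=\Omega+hyy^T/N .
\]

\noindent\emph{Comparison of $P_0$ and $P_+$.} Condition on $y$, and rotate it onto the last coordinate axis. The matrix $d\,\Omega$ is Wishart. The Schur complement of its leading $(n-1)\times(n-1)$ block is a $\chi^2_{d-n+1}$ variable, independent of all entries other than the last diagonal one. Passing to $\Omega_+$ only translates this variable, by $dh\|y\|^2/N$. Its density is unimodal and bounded by $C/\sqrt d$. Averaging over $y$, we obtain
\begin{equation}\label{tv0}
{\rm TV}(P_0,P_+)\le C\sqrt d\,nh/N\le C\sqrt\epsilon .
\end{equation}

\noindent\emph{Comparison of $P_+$ and $P_1$.} Here we condition on $(y,\Omega)$. We have $E\|\Omega-I\|_\op\le C\sqrt{n/d}$ and $E\|\Omega-I\|_F^2=n(n+1)/d\le2\epsilon s$. So outside an event of probability at most $C\sqrt\epsilon$,
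\begin{equation}\label{good}
\|\Omega-I\|_\op\le1/10,\qquad\|\Omega-I\|_F^2\le\sqrt\epsilon\,s,\qquad\|y\|^2\le n/\sqrt\epsilon .
\end{equation}
Define
\[
\mu=\sqrt h\,\Omega_+^{-1/2}y,\qquad\theta=\|\mu\|^2,\qquad a=\theta/N,
\]
\[
\Delta=\Omega_+^{-1/2}\{(1-h)I-\Omega\}\Omega_+^{-1/2}.
\]
For small $\epsilon$, (\ref{twovalues}), (\ref{good}) and $n\ge s$ give
\begin{equation}\label{sizes}
\theta^2\le4\epsilon rN,\qquad a\le2\sqrt{\epsilon/s},\qquad\|\Delta\|_\op\le\tfrac14,\qquad\|\Delta\|_F^2\le C\sqrt\epsilon\,s .
\end{equation}

Under $P_+$, the matrix $\Omega_+^{-1/2}\Xb$ is standard Gaussian. Under $P_1$, $z$ given $y$ is $N(\sqrt h\,y,(1-h)I)$. So given also $v$, the same matrix is Gaussian in $\R^n\otimes\R^N$, with mean $\mu\otimes v$ and covariance $I+E_v$, where
\[
E_v=-N^{-1}\mu\mu^T\otimes I+\Delta\otimes vv^T .
\]
By (\ref{sizes}), $\|E_v\|_\op\le1/2$. For two draws $v,v'$ with overlap $t$, direct multiplication gives
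\begin{align*}
\tr(E_vE_{v'})&\le Na^2+a+t^2\|\Delta\|_F^2,\\
\|E_vE_{v'}\|_F&\le\sqrt Na^2+a+|t|\,\|\Delta\|_F,\\
E_{v'}(\mu\otimes v)&=-a\,\mu\otimes v+t\,\Delta\mu\otimes v' .
\end{align*}
In the notation of (\ref{gauss}), we thus have $m_1^Tm_2=\theta t$, $m_i^Tx_i\le-\theta a+\theta t^2$ and $\|x_i\|^2\le2\theta(a^2+t^2)$. Since $Na^2=\theta a=\theta^2/N$, the left side of (\ref{gauss}) is at most
\[
-\frac{\theta^2}{2N}+\theta t+\kappa t^2+C(a+Na^3),\qquad\kappa=C(\|\Delta\|_F^2+\theta).
\]
The negative term comes from using $\Omega_+$ in place of $\Omega$, and it is exactly the term that Lemma~\ref{lem.overlap} requires.

By (\ref{sizes}) and $s\ge r^2$, we have $Na^3=a\theta^2/N\le8\epsilon^{3/2}$. Also $\kappa\le C\sqrt\epsilon\,rp$ and $\kappa\theta^2/N^2=\kappa a^2\le C\epsilon^{3/2}$. So Lemma~\ref{lem.overlap} applies with $x=C\sqrt\epsilon$. On the event (\ref{good}), the conditional second moment of $dP_1/dP_+$ is therefore at most $e^{C\sqrt\epsilon}\{1+\omega(C\sqrt\epsilon)\}$. It follows that ${\rm TV}(P_+,P_1)\to0$ uniformly as $\epsilon\to0$. Together with (\ref{tv0}), this completes the proof. \qed

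\end{document}
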